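# Streaming Submodular Maximization with Arbitrary Lifespans: Beyond 1/3 in Subpolynomial Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study monotone submodular maximization under a cardinality constraint $k$ on streams in which each element arrives with its own lifespan of at most $L$. Zhao, Shang, Wang, Lui and Zhang proved ratio $1/3-\epsilon$ for an algorithm that stores every active element, and ratio $1/2-\epsilon$ for one whose memory is linear in $L$. Their small-memory algorithm is a heuristic. We give three deterministic one-pass algorithms whose memory is nearly linear in $k$, subpolynomial in $L$, and independent of the number of active elements. MergeStreaming has ratio $6/17-\epsilon$ with memory quasi-polylogarithmic in $L$. PricedStreaming, our main result, has ratio $1-1/\sqrt3-\epsilon\approx0.4226-\epsilon$. AverageStreaming has the optimal ratio $1/2-\epsilon$ for weighted coverage functions.

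## 1 Introduction

Many summarization and recommendation tasks ask for $k$ items that maximize a monotone submodular function. The items often arrive in a stream and go out of date at different speeds. Zhao et al. (2019) modeled this as *streaming submodular optimization with inhomogeneous decays* (SSO-ID). Each element announces its lifespan on arrival, and a solution may use only unexpired elements.

Their main theorem gives ratio $1/3-\epsilon$ for HistApprox, which keeps the entire active set. Their BasicStreaming avoids this by running one insertion-only algorithm for each of the $L$ possible lifespans. Later fully dynamic algorithms reach $1/2-\epsilon$, but they also store the active set. To our knowledge, no constant ratio was known for arbitrary lifespans with memory sublinear in both $L$ and the size of the active set.

**Motivating Example.** Suppose three elements expire at times 10, 20 and 30, and a histogram drops the middle one as nearly redundant. Valuable elements that expire at time 15 then arrive. A new instance for time 15 needs the dropped element. Ignoring it once costs little, but the same thing can happen repeatedly in nested intervals, and the losses add up. This cannot occur in a sliding window, where each new element expires last.

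**Overview of Our Approach.** We arrange future times in a hierarchy of intervals. For most intervals we find a few *certifying* sets that stay alive throughout the interval and account for everything read so far. The computation for such an interval can restart from these sets. Only the other intervals need refinement. The loss at a restart is charged to the increase of a potential, so the losses telescope.

Our contributions are the last three rows below. Here $\epsilon$ is fixed, and factors polylogarithmic in $k$ and in the spread of singleton values are omitted.

| Algorithm | Objective | Ratio | Memory |
|---|---|---|---|
| HistApprox (Zhao et al.) | submodular | $1/3-\epsilon$ | all active elements |
| BasicStreaming (Zhao et al.) | submodular | $1/2-\epsilon$ | $kL$ |
| MergeStreaming (Theorem 1) | submodular | $6/17-\epsilon$ | $k(\log L)^{O(\log\log L)}$ |
| PricedStreaming (Theorem 2) | submodular | $1-1/\sqrt3-\epsilon$ | $kL^{o(1)}$ |
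| AverageStreaming (Theorem 3) | coverage | $1/2-\epsilon$ | $kL^{o(1)}$ |

## 2 Problem Statement

**Data Stream.** An element $e$ arrives at an integer time $t_e$ with a lifespan $l_e\in\{1,\dots,L\}$. It is *active* from $t_e$ through its *deadline* $t_e+l_e-1$. Any number of elements may arrive at the same time; they are read one by one.

**Objective.** The function $f$ is monotone and submodular, with $f(\emptyset)=0$. We write $f(S\mid A)=f(S\cup A)-f(A)$. At any time $t$ we must be able to report at most $k$ active elements. The best possible value is $\mathrm{OPT}_t$.

**Computational Model.** The algorithm knows $L\ge16$ and a number $\Phi$ such that all nonzero singleton values lie in $[1,\Phi]$. A word holds an element or a number. The algorithm may query $f$ on sets of stored elements, including stored elements that have expired. We take $\epsilon\le1/20$ and prove ratios up to $O(\epsilon)$, which suffices after rescaling.

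**Normalization.** We run one copy of the algorithm for each guess $v=(1+\epsilon)^i\in[1,k\Phi]$ and report the best answer. There are $O(\epsilon^{-1}\log(2k\Phi))$ copies. The copy for $v$ replaces $f$ by $\min\{k,kf/v\}$, which is again monotone and submodular.

For the analysis, fix a time $t$ with $\mathrm{OPT}_t>0$ and the copy with $v\le\mathrm{OPT}_t<(1+\epsilon)v$. Then $f\le k$, and some active set $O^*$ has $|O^*|\le k$ and $f(O^*)=k$. Ratio $c-O(\epsilon)$ follows once we find a feasible set of value $(c-O(\epsilon))k$.

**Two Standard Tools.** Let $g$ be normalized, monotone and submodular.

- *Scanning.* A $\lambda$-scan starts from $C=\emptyset$ and adds each offered element $e$ with $g(e\mid C)\ge\lambda$. It maintains $g(C)\ge\lambda|C|$, and $g(S\mid C)\le\lambda|S|$ for every set $S$ of offered elements.
- *Trimming.* Given $A$, $S$ and $r\le|S|$, order $S$ arbitrarily and keep the $r$ elements with the largest successive gains over $A$. The result $S'$ has $g(S'\mid A)\ge(r/|S|)\,g(S\mid A)$.

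## 3 Algorithms

The three algorithms share one framework. All proofs follow the references.

### 3.1 Tasks and Certificates

Fix integers $m\ge2$ and $R$ with $m^R\ge L$, and put $\delta=\epsilon k/R$. Cut time into periods of length $m^R$. Split each period recursively into $m$ equal parts, down to single times.

A *task* $(I,X)$ consists of one of these intervals and a *base* $X$ whose elements have deadlines at least $\max I$. From its creation on, the task reads every arriving element whose deadline is at least $\min I$. Within a task we write $g=f(\cdot\mid X)$.

The root task $(I,\emptyset)$ of a period is created $L$ time units before the period begins. It is deleted, with its descendants, when the period ends. At most two roots exist at once.

If $I$ has parts $I_1<\dots<I_m$, an element has *class* $j$ when its deadline lies in $I_j$, and class $m+1$ when its deadline is after $I$. Each algorithm specifies a threshold $\tau$ and a set function $K$ with $K(\emptyset)=0$.

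**Definition 1.** A *certificate for class* $j\le m$ is a list of sets of elements read by the task, all of class greater than $j$, with the following property. For every set $O$ of at most $k$ elements of class at least $j$ read by the task so far, some $B$ in the list satisfies
$$g(O\mid B)\le K(X\cup B)-K(X)+\tau|O|+\delta. \tag{1}$$

Every class starts with the certificate $\{\emptyset\}$. The *children of class $j$* are the tasks $(I_j,X\cup B)$ for $B$ in the latest certificate of that class.

After reading an element, a task may issue new certificates. A new certificate deletes the old children of its class, with their descendants, and creates new ones. If a class gets no new certificate, the element is passed on to its children.

A certificate is *current* if the task has read nothing since issuing it. A task is *idle* until it reads its first element, and *running* afterwards. An idle task is represented by its base alone. The children of a current certificate are idle, so the memory is governed by the classes without one.

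A leaf task, with $|I|=1$, maintains one set $B$ that satisfies (1) with $\delta=0$ for all sets $O$ it has read. In Sections 3.2 and 3.3 this set is a $\tau$-scan. That works because adding an element of gain at least $\tau$ will never decrease $K$.

The *candidates* at time $t$ are the bases of tasks whose interval contains $t$, and the sets $X\cup B$ of leaf tasks for $t$. All their elements are active. We trim each candidate to at most $k$ elements and report the best.

**Lemma 1.** *Some candidate $X$ satisfies $f(O^*\mid X)\le K(X)+(\tau+\epsilon)k$.*

### 3.2 Warm-up: The MergeStreaming Algorithm

Take $m=2$, $R=\lceil\log_2L\rceil$, $\tau=8/17$ and $K=(1/2+\epsilon)f$. Within a task, call $B$ *dense* if $g(B)\ge\frac6{17}|B|$.

**Lemma 2.** *If $g(Y)\ge\frac8{17}|Y|$ and $B$ is dense, then $O(|Y|+|B|)$ oracle calls find a dense set $M\subseteq Y\cup B$ with $g(M)\ge\frac23g(Y\cup B)$.*

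**Algorithm Description.** Class 2 keeps its initial certificate, so the right child always has base $X$. Every task has a dense *record*. An idle task has record $\emptyset$, and the record of a leaf is its scan. Any other task keeps a $\tau$-scan $Y$ of all the elements it reads, and handles an element as follows.

1. Update $Y$ and the right child. Let $B$ be the right child's record.
2. If $g(Y\mid B)\le(1/2+\epsilon)g(B)+\delta$, issue $\{B\}$ for class 1. Otherwise pass the element to the left child.
3. Let $X\cup B'$ be the left child's base and $B''$ its record. The new record is the most valuable of $B$, $B'\cup B''$, and the set $M$ of Lemma 2.

Step 2 issues a valid certificate because $g(O\mid B)\le g(Y\mid B)+\tau|O|$.

**Analysis.** When the left child is running, the parent's record is noticeably better than the right child's. This limits how often the recursion can branch.

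**Theorem 1.** *MergeStreaming is deterministic and $(6/17-\epsilon)$-approximate at all times. Its memory, and its number of oracle calls per element or report, are at most*
$$k\log(2k\Phi)\cdot(\log L)^{O(\epsilon^{-1}\log\log L)}.$$

### 3.3 PricedStreaming: Improving the Ratio

**Basic Idea.** Bounding $O$ through a scan $Y$ has two costs: the threshold times $|O|$, and the value of $Y$ that the live set $B$ misses. We use many thresholds and show that the second cost can be large for all of them only if a very profitable live set exists. Two structures make this work. *Ladders* give certificates of large value, and *trees* give certificates when no stored set is very profitable.

**The Potential.** Put
$$\alpha=1-\frac1{\sqrt3},\quad \beta=\frac{1+\sqrt3}6,\quad \kappa=\frac{\sqrt3}6,\quad \tau=\beta+\epsilon,\quad \psi(p)=\frac{p}{2(\beta-p)}\quad(0\le p<\beta).$$
Direct calculation gives
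$$(1+\kappa)\alpha+\beta=1,\qquad \kappa\alpha-\psi(p)(\alpha-p)=\frac{(p-1/3)^2}{2(\beta-p)}\ge0. \tag{2}$$
Define the *deficit* $\Delta(X)=\alpha|X|-f(X)$ and
$$K(X)=(\kappa+\epsilon)f(X)-\max_{0\le\omega\le1/\epsilon}\Big(\omega\Delta(X)-\tfrac12\epsilon^2k\omega^2\Big).$$
Since $\tau>\alpha$, an element of gain at least $\tau$ lowers the deficit and does not lower $K$.

Let $\omega(X)$ be the maximizer. The *price* $\sigma(X)$ is the solution of $\sigma\psi(\sigma)=\alpha\,\omega(X)$. It is a nondecreasing, uniformly continuous function of $\Delta(X)/k$. It is at most a constant $\sigma_{\max}<\beta$ that depends only on $\epsilon$. The *profit* of $B$ at price $p$ is $H_p(B)=g(B)-p|B|$.

We choose the following constants in order. Each depends only on $\epsilon$.

- Take $\rho=1/q\le\epsilon$, with $q$ an integer, so that $12\rho\le\epsilon(\beta-\sigma_{\max}-5\rho)$ and $\psi(\sigma+5\rho)\le\psi(\sigma)+\epsilon/2$ for $0\le\sigma\le\sigma_{\max}$.
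- Take $\eta>0$ so that changing the deficit by at most $6q^3\eta k$ changes the price by at most $\rho$.
- Take $\mu>0$ with $(3+\psi(\sigma_{\max}+5\rho))\mu\le\epsilon\eta/4$, and put $u=\mu k$.
- Take an integer $w$ large enough for the proof of Lemma 5.

We assume $k\ge1/\eta$. The proof of Theorem 2 removes this assumption.

**Lemma 3.** *If $\sigma(X\cup B)\le p\le\sigma(X\cup B)+5\rho$, then*
$$K(X\cup B)-K(X)\ge\psi(p)H_p(B)+\tfrac\epsilon2g(B).$$

**Algorithm Description.** A non-leaf task keeps the three kinds of structure below. Its *pool* consists of all elements ever accepted by any of them. At *step* $s$ it reads its $s$-th element, updates the structures, and then applies the two certification rules. If several certificates are available for a class, it issues any one.

• **Scans.** For $j\le m+1$, the set $C_j$ is a $\tau$-scan of the elements of class at least $j$. Let $s_j$ be the first step at which $g(C_{j'})\ge u$ for some $j'\ge j$, or the present step if this has not happened. Thus $s_1\le\dots\le s_{m+1}$. Class $j$ is *ripe* once $g(C_{j'})\ge u$ for some $j'>j$.

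• **Ladders.** A ladder is a sequence of blocks of elements with nonincreasing *labels* from $\{\rho,2\rho,\dots,1\}$. An element has the label of its block. Initially only the empty ladder is stored.

For every stored ladder $W$, every label $\lambda$ not exceeding any label in $W$, and every $i\le m+1$, we run a *filter* $(W,\lambda,i)$. This is a $\lambda$-scan for $g(\cdot\mid W)$ on elements of class at least $i$. It is offered the pool when it is created, and new elements afterwards. As soon as its value reaches $u$, it closes, and we store $W$ followed by this block with label $\lambda$.

Let $W_\lambda$ be the prefix of $W$ with labels at least $\lambda$. The *profile* of $W$ lists $\lfloor g(W_\lambda)/u\rfloor$ in decreasing order of the label $\lambda$. Let $\Lambda(i,s)$ be the lexicographically largest profile at step $s$ among stored ladders whose elements all have class at least $i$. The task remembers the profiles $\Lambda(i,s_j)$.

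• **Ladder Rule.** At step $s$, consider every pair $i\le j\le m$ with
$$\Lambda(i,s_j)=\Lambda(j+1,s)=\Lambda(i,s). \tag{3}$$
Take a ladder $W$ attaining $\Lambda(j+1,s)$. Starting from $B=\emptyset$, add the elements of $W$ in order for as long as the next label is at least $\sigma(X\cup B)$. If the resulting set has $g(B)\ge\eta k$, issue $\{B\}$ for class $j$.

• **Trees.** Put $p=\sigma(X)+3\rho$ and $\lambda_d=p+2d(\beta-p)/q$. For every increasing sequence of $w^q$ classes in $\{1,\dots,m\}$, we keep a complete $w$-ary tree of depth $q$ whose leaves carry these classes from left to right. Let $b(x)$ be the largest class at or below node $x$.

Each node $x$ of depth $d\ge1$ has a set $Z_x$, initially empty. For a leaf $\ell$, let $P_\ell$ be the union of the sets on its path from the root. A new element $e$ is offered, one node at a time, to every such $x$ with $b(x)$ smaller than the class of $e$. It is added to $Z_x$ if the mean of $g(e\mid P_\ell)$ over the leaves $\ell$ of the subtree of $x$ is at least $\lambda_d$.

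A *library set* is one of the scans $C_{j'}$, or a possibly empty union of node sets of one tree. Let $G_j$ maximize $H_p$ among library sets whose elements all have class at least $j$, and put $\Gamma_j=H_p(G_j)$. Then $k\ge\Gamma_1\ge\dots\ge\Gamma_{m+1}\ge0$.

• **Tree Rule.** Let $x$ be a node of depth $d$ with a next sibling $x^+$. Let $A_x$ be the union of the sets of its proper ancestors. Choose $B_x$ to maximize $H_p$ among unions of $A_x$ with node sets from the subtrees of siblings after $x^+$.

For each class $j$ with $b(x)<j\le b(x^+)$, extend $B_x$ to a set $B$ by going through $G_{j+1}$ and adding each element whose gain is at least $p$. Let $E$ be the mean of $g(P_\ell\mid B)$ over the leaves of the subtree of $x$. Call $(B,E,d)$ an *offer* for class $j$. All elements of $B$ have class greater than $j$, and
$$H_p(B)\ge H_p(B_x),\qquad g(B)\ge\Gamma_{j+1},\qquad g(O\mid B)\le E+\lambda_d|O| \tag{4}$$
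for every set $O$ of elements of class at least $j$ read so far. The second inequality follows from $g(G_{j+1})\le g(B)+p|G_{j+1}|$. The third follows by averaging $g(O\mid B)\le g(P_\ell\mid B)+g(O\mid P_\ell)$, since every element of $O$ was offered to $x$.

Class $j$ *passes* if for every $o\in\{0,\dots,k\}$ one of its offers satisfies
$$E+\lambda_do\le K(X\cup B)-K(X)+\tau o+\delta. \tag{5}$$
In that case keep, for each $d$, an offer minimizing $E-K(X\cup B)$. By (4), these at most $q$ sets form a certificate, which we issue.

**Analysis.** Say that the pool is *thin from class $i$* if every set $S$ of pool elements of class at least $i$ satisfies
$$g(S)\le2\eta k+(\sigma(X)+2\rho)|S|.$$

**Lemma 4.** *Suppose (3) holds, and let $B$ be the set built by the ladder rule. If $g(B)\ge\eta k$, then $\{B\}$ is a certificate for class $j$. Otherwise the pool is thin from class $i$.*

**Lemma 5.** *If the pool is thin from class $i$ at some step, then all but $D_0=O_\epsilon(R^2)$ of the classes $i,\dots,m$ pass at that step.*

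Call a class *weak* if its latest certificate is not current and was issued while the class was not ripe.

**Lemma 6.** *A task has at most $D=O_\epsilon(R^2)$ weak classes. Every set $B$ in a certificate issued for a ripe class has $g(B)\ge\epsilon u$.*

Thus all but a few running children of a task have a base that is better by a constant fraction of $k$. This gives the main result.

**Theorem 2.** *PricedStreaming is deterministic and $(1-1/\sqrt3-\epsilon)$-approximate at all times. Its memory, and its number of oracle calls per element or report, are at most*
$$k\log(2k\Phi)\cdot2^{O_\epsilon(\sqrt{\log L\,\log\log L})}.$$

*Remark.* Compared with HistApprox, both the ratio and the storage requirement improve. The bound on oracle calls is larger than the polylogarithmic bound stated for HistApprox, and the hidden constants grow quickly with $1/\epsilon$.

### 3.4 AverageStreaming: An Optimal Ratio for Coverage

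Suppose each element covers a set of points, and $f(S)$ is the total weight $\sum_z\pi_z$ of the points covered by $S$. We scale $f$ by $k/v$ but do not truncate it, so $f(O^*)\ge k$.

**Basic Idea.** Among many bounded vectors in a Euclidean space, some average of early vectors is close to an average of later ones. For coverage, this lets an average of live scans stand in for scans that may expire.

A *fraction* of $e$ with mass $a$ acts as $e$ with probability $1-\exp(-a)$, independently of all other fractions, and is absent otherwise. It has the deadline of $e$. Taking expectations extends $f$ to a monotone submodular function on sets of elements and fractions. Bases and certificates now consist of fractions, and the proof of Lemma 1 applies unchanged.

Let $c_S(z)$ be the probability that $S$ covers $z$. Within a task put
$$\langle a,b\rangle=\sum_z\pi_z(1-c_X(z))\,a(z)b(z).$$
Then $g(S)=\langle c_S,1\rangle$, and $g(O\mid S)=\langle c_O,1-c_S\rangle$ for a set $O$ of whole elements.

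**Algorithm Description.** Take $K=\epsilon f$, $\tau=1/2+\epsilon$ and $n=\lceil4/\epsilon^2\rceil$. A *fractional scan* $Y$ handles $e$ by adding fractions of $e$ of mass $\epsilon$ for as long as each gains at least $\epsilon/2$. It stops permanently once $g(Y)\ge k/2$.

A leaf keeps one such scan. Any other task keeps a scan $Y_j$ of the classes at least $j$, for each $j\le m+1$. When $Y_{j'}$ stops, every class $j<j'$ is *closed*. Its only child then has base $X\cup Y_{j'}$ and is never run.

Now consider classes $i_1<\dots<i_{2n}$ that lie above every stopped scan, and put $j=i_n$. Let $c^-$ and $c^+$ be the means of the vectors $c_{Y_i}$ over the first $n$ and the last $n$ of these classes. Let $B$ be the union of the last $n$ scans with all masses divided by $n$, and put $G=g(B)+\delta$. Issue $\{B\}$ for class $j$ if
$$g(Y_j)\le G\quad\text{and}\quad\|c^--c^+\|^2\le\epsilon^2G. \tag{6}$$

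**Analysis.** Ramsey's theorem shows that few classes can fail this test.

**Theorem 3.** *For weighted coverage functions, AverageStreaming is deterministic and $(1/2-\epsilon)$-approximate at all times, within the memory bound of Theorem 2.*

*Remark.* If elements come with their point sets, all expectations are explicit sums. With only a value oracle they can be computed by enumeration, using $\langle c_S,c_T\rangle=g(S)+g(T)-g(S\cup T)$ for independent $S$ and $T$. This takes exponential time but stays within the memory bound.

The ratio is optimal in the oracle model. Feldman et al. (2023) use weighted coverage functions to show that, for large $k$, ratio $1/2+\epsilon$ on an insertion-only stream of $N$ elements requires $\Omega(\epsilon N/k^3)$ memory.

## 4 Related Work

**Streaming Submodular Optimization.** Threshold scans with a guessed optimum come from Badanidiyuru et al. (2014), who obtain $1/2-\epsilon$ for insertions only. For sliding windows, Chen, Nguyen and Zhang (2016) obtain $1/4-\epsilon$ and Epasto et al. (2017) obtain $1/3-\epsilon$ in small memory. Both build on smooth histograms (Braverman and Ostrovsky 2007). Epasto et al. also reach $1/2-\epsilon$ with memory proportional to the square root of the window length. The closest work is Zhao et al. (2019), whose model we use.

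**Expirations and Deletions.** Blank et al. (2025) study counting, sampling and clustering with arbitrary expiration times. They note that smooth histograms do not seem to apply there. Fully dynamic algorithms reach $1/2-\epsilon$ with fast updates while storing all active elements (Lattanzi et al. 2020; Monemizadeh 2020; Banihashem et al. 2023).

**Techniques.** Ladders adapt descending-threshold greedy (Badanidiyuru and Vondrák 2014), and comparing their profiles follows the smooth-histogram principle. The price $\sigma$ is a regularized dual variable of the kind used in online optimization. The count in Theorem 1 resembles the one for universal trees (Jurdziński and Lazić 2017). The averaging in Theorem 3 is a finite form of the Banach–Saks argument. Hajiaghayi, Mittal and Monemizadeh (2026) also use Ramsey's theorem, for insertion-only knapsack streams.

We use pipage rounding (Calinescu et al. 2011) in the following form. Suppose a random set contains each $e$ independently with probability $y_e$, where $\sum_ey_e\le k$. Then some set of at most $k$ elements in the support of $y$ has value at least the expected value of the random set.

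## 5 Conclusion

SSO-ID admits ratios above $1/3$ without storing the active set and without polynomial dependence on the maximum lifespan. For coverage the ratio $1/2$ is optimal. For general functions we do not prove that $1-1/\sqrt3$ is optimal. We also leave open whether a constant ratio is possible with memory $k\,\mathrm{polylog}(k\Phi L)$. The results are theoretical, and we report no experiments.

## Proof of Lemma 1

We descend through tasks whose intervals contain $t$. For a task of depth $r$ with base $X$, let $O'$ be the part of $O^*$ that arrived before its creation. We maintain
$$f(O'\mid X)\le K(X)+\tau|O'|+r\delta.$$
This holds at the root, where $O'=X=\emptyset$.

The task reads all of $O^*\setminus O'$, because these elements have deadlines at least $t$. If it is idle, then $O'=O^*$ and we are done.

If it is running and not a leaf, let $t\in I_j$. Let $O$ be the part of $O^*$ that it had read when it issued the latest certificate for class $j$. These elements have class at least $j$, so some $B$ in that certificate satisfies (1). By submodularity,
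$$f(O'\cup O\mid X\cup B)\le f(O'\mid X)+g(O\mid B)\le K(X\cup B)+\tau|O'\cup O|+(r+1)\delta.$$
This is the invariant for the child $(I_j,X\cup B)$. At a leaf, the same calculation applies to $O=O^*\setminus O'$ with no additional $\delta$. Finally, $R\delta=\epsilon k$. ∎

## Proof of Lemma 2

Put $U=g(Y\cup B)$, $y=|Y|$ and $b=|B|$. If $g(B)\ge2U/3$, take $B$. If $U\ge\frac6{17}(y+b)$, take $Y\cup B$.

Otherwise $g(Y)\ge\frac43\cdot\frac{y}{y+b}U$. If $y\ge b$, take $Y$. If $y<b$, put $x=y/b$ and add to $Y$ the $b-y$ elements obtained by trimming $B$ over $Y$. The result has at most $b$ elements, and its value is at least
$$x\,g(Y)+(1-x)U\ge\Big(\frac{4x^2}{3(1+x)}+1-x\Big)U=\Big(\frac23+\frac{(1-x)^2}{3(1+x)}\Big)U.$$
This exceeds $g(B)\ge\frac6{17}b$, so the set is dense. ∎

## Proof of Theorem 1

**Ratio.** Lemma 1 gives a candidate with $k\le(3/2+\epsilon)f(X)+(8/17+\epsilon)k$. Hence $f(X)\ge(6/17-\epsilon)k$. Candidates are built from dense increments, so $f(X)\ge\frac6{17}|X|$. If $|X|>k$, trimming therefore leaves value at least $6k/17$.

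**Resources.** For a task $T$, let $h(T)$ be $k/R$ plus the value of its record under its own $g$. Then $k/R\le h(T)\le k+k/R$. By step 3, $h$ does not increase from a parent to a child.

If the left child of $T$ is running, then the test in step 2 failed at the last element read by $T$. Thus $g(Y\cup B)>(3/2+\epsilon)g(B)+\epsilon k/R$, and Lemma 2 gives
$$h(T)\ge(1+2\epsilon/3)\,h(\text{right child of }T).$$
So a path from the root turns right past a running left child at most $s=O(\epsilon^{-1}\log R)$ times. A running task is determined by its depth and the depths of these turns. Each root therefore has at most $(R+1)^{s+1}$ running tasks.

Dense sets have $O(k)$ elements. Hence each running task uses $O(k)$ words and $O(k)$ oracle calls per operation. Multiplying by the number of guesses gives the bound. ∎

## Proof of Lemma 3

Let $\omega=\omega(X\cup B)$ and $\sigma=\sigma(X\cup B)$. Using this same $\omega$ in the maximum that defines $K(X)$ gives
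$$K(X\cup B)-K(X)\ge(\kappa+\epsilon+\omega)g(B)-\alpha\omega|B|.$$
We have $\alpha\omega=\sigma\psi(\sigma)\le p\psi(p)$. By (2), $\kappa+\omega\ge\psi(\sigma)\ge\psi(p)-\epsilon/2$. Substituting these two bounds proves the lemma. ∎

## Proof of Lemma 4

**A covering property.** Let $V$ be a stored ladder of profile $\Lambda(i,s)$ whose elements have class at least $i$. For every label $\lambda$, the filter $(V_\lambda,\lambda,i)$ is still open. Otherwise it would have produced a ladder with the same profile entries above $\lambda$ and a larger entry at $\lambda$. Hence
$$g(S\mid V_\lambda)\le u+\lambda|S| \tag{7}$$
whenever each element of $S$ has class at least $i$ and either is in the pool or was read after $V$ was formed.

Let $Y$ attain $\Lambda(i,s_j)$ at step $s_j$. By (3), property (7) holds for both $W$ and $Y$. Put $\sigma'=\sigma(X\cup B)$. In this proof, let $p$ be the smallest label that is at least $\sigma'$. Then $p\le\sigma'+\rho$, and the stopping rule gives $W_p\subseteq B$.

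**The case $g(B)<\eta k$.** Every element of $B$ gains at least $\rho$, so $|B|\le q\eta k$. Hence $\sigma'\le\sigma(X)+\rho$ and $p\le\sigma(X)+2\rho$. For a set $S$ of pool elements of class at least $i$, (7) gives
$$g(S)\le g(W_p)+u+p|S|\le2\eta k+p|S|.$$
So the pool is thin from class $i$.

**The case $g(B)\ge\eta k$.** Fix $O$ as in Definition 1. If no scan $C_{j'}$ with $j'\ge j$ has reached $u$, put $O_1=O$. Otherwise let $O_1$ be the part of $O$ read before step $s_j$. In both cases the scan $C_j$ shows that $g(O_1)\le u+\tau|O_1|$.

Each element of $O_2=O\setminus O_1$ was either read after $Y$ was formed, or accepted by a scan at step $s_j$. Apply (7) to $W$ with $S=Y_\lambda$, and to $Y$ with $S=O_2$. For every label $\lambda$ this gives
$$g(O\mid B)\le g(O_1)+g(Y_\lambda\mid W_p)+g(O_2\mid Y_\lambda)\le3u+\tau|O_1|+p|Y_\lambda|+\lambda|O_2|.$$
Average over $\lambda=p+\rho,\dots,p+N\rho$, where $N=\lceil2(\beta-p)/\rho\rceil$. These labels are at most $2\beta<1$, and their mean is at most $\beta+\rho\le\tau$. Since $p/(N\rho)\le\psi(p)$,
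$$g(O\mid B)\le3u+\tau|O|+\psi(p)\sum_{e\in Y_p}(\mathrm{label}(e)-p). \tag{8}$$

For a ladder $V$, put $J(V)=\int_p^\infty g(V_\lambda)\,p\lambda^{-2}\,d\lambda$. A block of label $\lambda\ge p$, size $a$ and gain $\gamma\ge\lambda a$ contributes $(1-p/\lambda)\gamma$ to $J(V)$. This contribution lies between $(\lambda-p)a$ and $\gamma-pa$. Equal profiles give $J(Y)\le J(W)+u$. So the sum in (8) is at most
$$J(Y)\le J(W)+u\le H_p(W_p)+u.$$

It remains to compare $W_p$ with $B$. The last element of $B$ raised the deficit by at most $1\le\eta k$, so its label is at least $\sigma'-\rho\ge p-2\rho$. All labels in $B$ are therefore at least $\max\{\rho,p-2\rho\}\ge p/3$. Thus
$$\psi(p)\big(H_p(W_p)-H_p(B)\big)\le2\rho\,\psi(p)|B|\le\frac{3\rho}{\beta-p}\,g(B)\le\frac\epsilon4g(B).$$
Also $(3+\psi(p))u\le\epsilon\eta k/4\le\epsilon g(B)/4$. Inequality (8) now yields
$$g(O\mid B)\le\tau|O|+\psi(p)H_p(B)+\tfrac\epsilon2g(B),$$
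and Lemma 3 gives (1). ∎

## Proof of Lemma 5

Here $p=\sigma(X)+3\rho$. Constants hidden in $O(\Gamma)$ below depend on $\epsilon$ and $q$, but not on $w$.

Each class $j\ge i$ that does not pass has a value $o_j$ for which no offer satisfies (5). Group these classes by the pair $(\lfloor2o_j/\delta\rfloor,\lfloor\Gamma_j/\delta\rfloor)$. There are $O(R^2/\epsilon^2)$ groups. It suffices to show that no group has $N+1$ classes, where $N=w^q$.

Suppose $j_1<\dots<j_{N+1}$ lie in one group. Consider the tree on $j_1,\dots,j_N$, and put $\Gamma=\Gamma_{j_1}$ and $o=o_{j_1}$. All elements in this tree have class greater than $j_1$, so every union of its node sets has profit at most $\Gamma$. By submodularity, a node of depth $d$ has $g(Z_x)\ge\lambda_d|Z_x|$. Hence $|Z_x|\le\Gamma/(\lambda_1-p)=O(\Gamma)$.

**Averaging over paths.** Choose a leaf $\ell$ uniformly, and let $x_1,\dots,x_q$ be its path. Put $M_d=\sum_{d'\ge d}|Z_{x_{d'}}|$. An acceptance at a node $x$ of depth $d$ raises $\mathbb E\,g(P_\ell)$ by at least $\lambda_d\Pr[x_d=x]$. Therefore
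$$\mathbb E\,H_p(P_\ell)\ge\sum_d(\lambda_d-p)\,\mathbb E|Z_{x_d}|=\frac{2(\beta-p)}q\sum_d\mathbb E\,M_d.$$
If $d$ is also chosen uniformly from $\{1,\dots,q\}$, this says
$$\mathbb E\big[pM_d-\psi(p)H_p(P_\ell)\big]\le0. \tag{9}$$
The expression in brackets has absolute value $O(\Gamma)$.

**Comparing siblings.** Let $x^1,\dots,x^w$ be siblings of depth $d$ with common ancestor set $A$. For $1\le a\le w+1$, let $\Pi_a$ be the largest profit of a union of $A$ with node sets from the subtrees of $x^a,\dots,x^w$. For $x=x^a$ with $a<w$, put $\gamma_x=\Pi_a-\Pi_{a+2}\ge0$. These gaps sum to at most $2(\Pi_1-\Pi_{w+1})\le2(\Gamma+|A|)=O(\Gamma)$.

We have $H_p(B_x)=\Pi_{a+2}$. For a leaf $\ell$ in the subtree of $x$, both $P_\ell$ and $B_x\cup P_\ell$ are eligible for $\Pi_a$. Since $A\subseteq B_x$,
$$g(P_\ell\mid B_x)\le pM_d+\gamma_x,\qquad H_p(B_x)\ge H_p(P_\ell)-\gamma_x.$$

Condition in (9) on $x_d$ not being a last child. This keeps $d$ uniform and changes the expectation by $O(\Gamma)/w$. The mean gap is also $O(\Gamma)/w$, and the mean of $\lambda_d$ is $\beta+(\beta-p)/q\le\tau$. So for sufficiently large $w$, some node $x$ of some depth $d$ has a next sibling and satisfies
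$$E_x+\lambda_do\le\psi(p)H_p(B_x)+\tfrac\epsilon2\Gamma+\tau o,$$
where $E_x$ is the mean of $g(P_\ell\mid B_x)$ over the leaves of its subtree.

Let $j=b(x^+)\in\{j_2,\dots,j_N\}$, and let $(B,E,d)$ be the offer of $x$ for class $j$. Then $E\le E_x$. By (4), $g(B)\ge\Gamma_{j+1}\ge\Gamma_{j_{N+1}}\ge\Gamma-\delta$. Hence
$$E+\lambda_do\le\psi(p)H_p(B)+\tfrac\epsilon2g(B)+\tau o+\tfrac\delta2. \tag{10}$$

**The price changes little.** Thinness says that $H_p(S)\le2\eta k-\rho|S|$ for all the sets involved. Node sets have nonnegative profit, so each has at most $2q\eta k$ elements. It follows that $H_p(B)\ge H_p(A_x)\ge-2q^2\eta k$. Applying thinness to $B$ gives $|B|\le4q^3\eta k$ and $g(B)\le6q^3\eta k$.

Thus $|\sigma(X\cup B)-\sigma(X)|\le\rho$, and Lemma 3 applies at price $p$. It turns (10) into (5) with $\delta/2$ in place of $\delta$. Since $|o-o_j|\le\delta/2$ and $|\lambda_d-\tau|\le1$, the offer satisfies (5) for $o_j$. This is a contradiction. ∎

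## Proof of Lemma 6

**Weak classes.** For $1\le a\le b\le m+1$, put $\varphi(a,b)=\Lambda(a,s_b)$. This profile does not increase when $a$ increases or $b$ decreases. It takes at most $Q=(1/\mu+1)^q$ values.

Suppose there are at least $2^Q(D_0+3)$ weak classes. Start with $[a,b)=[1,m+1)$, and let $j$ be a median weak class in the interval. If $\varphi(a,j)$ or $\varphi(j+1,b)$ is smaller than $\varphi(a,b)$, move to that subinterval and repeat.

There are fewer than $Q$ moves. If $n$ is the number of weak classes in the interval, each move at most halves $n+2$. So we stop at an interval with more than $D_0$ weak classes and
$$\varphi(a,j)=\varphi(j+1,b)=\varphi(a,b).$$
This is condition (3) for the pair $(a,j)$ at step $s_b$. By Lemma 4, either $j$ received a certificate at that step, or the pool was thin from class $a$. In the second case, Lemma 5 shows that some weak class in $[a,b)$ received one.

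By the definition of $s_b$, either it is the present step, or all classes below $b$ were ripe at that step. The certified class therefore has a current certificate, or its latest certificate was issued while it was ripe. It is not weak, which is a contradiction.

**Ripe classes.** The ladder rule gives $g(B)\ge\eta k\ge\epsilon u$. For the tree rule, take $j'>j$ with $g(C_{j'})\ge u$. By (4) and $p<\beta$,
$$g(B)\ge\Gamma_{j+1}\ge H_p(C_{j'})\ge(1-p/\tau)u\ge\epsilon u.\qquad∎$$

## Proof of Theorem 2

**Ratio.** Let $X$ be the candidate of Lemma 1. Since $K(X)\le(\kappa+\epsilon)f(X)$,
$$k\le(1+\kappa)f(X)+(\beta+3\epsilon)k.$$
By (2), $f(X)\ge(\alpha-3\epsilon)k$. Taking $\omega=1/\epsilon$ in the definition of $K$ also gives
$$0\le f(O^*\mid X)\le(\kappa+\beta+\tfrac12+3\epsilon)k-\Delta(X)/\epsilon.$$
Hence $\Delta(X)\le2\epsilon k$. If $|X|>k$, trimming leaves value at least $kf(X)/|X|\ge(\alpha-2\epsilon)k$.

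**Resources.** A running child belongs either to a weak class or to a class whose latest certificate was issued when it was ripe. By Lemma 6, a task has at most $qD$ children of the first kind. It has at most $qm$ of the second kind, and each raises the value of the base by at least $\epsilon\mu k$. Since $f\le k$, a path contains at most $1/(\epsilon\mu)$ children of the second kind. The number of running tasks under a root is therefore at most
$$(R+1)(2qD)^R\,m^{1/(\epsilon\mu)}.$$

A ladder has at most $1/\mu$ blocks and at most $q(m+1)$ immediate extensions. So a task has $m^{O_\epsilon(1)}$ ladders and filters. It also has $m^{O_\epsilon(1)}$ trees, each with $O_\epsilon(1)$ nodes.

All thresholds are at least $\rho$, so each of these structures holds $O_\epsilon(k)$ elements. A base holds $O_\epsilon(Rk)$ elements. A task thus uses $Rk\,m^{O_\epsilon(1)}$ words. The same bound covers its oracle calls per operation, including offering the pool to new filters and trimming candidates.

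Choose $R=\lceil\sqrt{\log L/\log\log L}\,\rceil$ and $m=\lceil L^{1/R}\rceil$. The cost per guess is
$$k\cdot2^{O_\epsilon(R\log(R+1)+\log m)}=k\cdot2^{O_\epsilon(\sqrt{\log L\log\log L})}.$$

**Small budgets.** If $k<1/\eta$, put $N=\lceil1/\eta\rceil$. Replace each element by $N$ copies with the same deadline, and use budget $Nk$. For a set $S$ of copies, let $f'(S)$ be the expected value of the original function on a random set that contains each $e$ independently with probability (number of copies of $e$ in $S$)$/N$.

The function $f'$ is monotone and submodular, and the copies of an optimal set have value $\mathrm{OPT}_t$. Run the algorithm on $f'$ with the same guesses. Every queried set has $O_\epsilon(R)$ elements, so $f'$ can be evaluated exactly with $2^{O_\epsilon(R)}$ calls, which is within the bound.

By pipage rounding, the $O_\epsilon(1)$ elements underlying the answer $S$ contain a set of size at most $k$ and value at least $f'(S)$. We find it by enumeration. ∎

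## Proof of Theorem 3

**The certificates are valid.** A fraction of $e$ of mass $\epsilon$ gains $(1-\exp(-\epsilon))\,g(e\mid Y)$. So until a scan stops, every element it has read satisfies $g(e\mid Y)\le(1+\epsilon)/2$. This gives the requirement for leaves.

For the set $B$ in test (6), the value $1-c_B(z)$ is the geometric mean of $1-c_{Y_i}(z)$ over the last $n$ scans. Hence $c_B\ge c^+$. Also $\|c_O\|^2=g(O)\le g(Y_j)+|O|\le G+|O|$. By Cauchy–Schwarz,
$$\begin{aligned}g(O\mid B)&\le\langle c_O,1-c^-\rangle+\langle c_O,c^--c^+\rangle\\&\le\tfrac{1+\epsilon}2|O|+\epsilon\sqrt{G(G+|O|)}\le\tau|O|+\epsilon G.\end{aligned}$$
Since $\epsilon G\le\epsilon g(B)+\delta$, this is (1).

**Ratio.** Every scan has value at least half its mass. Since $c_B\ge c^+$, the same holds for each averaged set $B$, and therefore for every candidate.

If the descent in Lemma 1 meets a closed class or a stopped leaf, it finds a candidate of value at least $k/2$. Otherwise it finds a candidate with $k\le(1+\epsilon)f(X)+(1/2+2\epsilon)k$, so $f(X)\ge(1/2-3\epsilon)k$.

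If the mass of this candidate exceeds $k$, scale all its masses so that they sum to $k$. By concavity of $1-\exp(-a)$, the value remains at least $k/2$. In either case the inclusion probabilities now sum to at most $k$. Pipage rounding, used in place of trimming, gives a feasible set of at least the same value.

**Memory.** Consider the classes that lie above every stopped scan and have no current certificate. Group them by $\lfloor g(Y_j)/\delta\rfloor$, which gives $O(R/\epsilon)$ groups.

Let $G_0$ be the largest scan value in a group. All inner products $\langle c_{Y_i},c_{Y_{i'}}\rangle$ within the group lie in $[0,G_0]$. Divide this range into $n$ equal intervals, and color each pair of distinct classes by the interval containing its inner product.

If the group is larger than a constant depending on $n$, Ramsey's theorem gives $2n$ classes whose pairwise inner products all lie in one interval $[a,a+G_0/n]$. For these classes,
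$$\|c^--c^+\|^2\le\frac{2nG_0+2n(n-1)(a+G_0/n)-2n^2a}{n^2}\le\frac{4G_0}n\le\epsilon^2G_0.$$
Moreover $g(B)\ge\langle c^+,1\rangle\ge G_0-\delta$, so $G\ge G_0$. Thus (6) holds and the $n$-th of these classes has a current certificate, a contradiction.

Apart from closed classes, only the class of the highest stopped scan remains uncounted. Each task therefore has $O_\epsilon(R)$ running children. A scan has at most $k/\epsilon+1$ fractions, so a task uses $O_\epsilon(mRk)$ words. The values of $R$ and $m$ from the proof of Theorem 2 give the stated bound. ∎
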